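# The Second-Order Price of Secrecy in Joint Source-Channel Coding for the AWGN Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that with noise-free feedback, secrecy costs no capacity on the additive white Gaussian noise (AWGN) wiretap channel. In this paper, we show that in source transmission secrecy does have a second-order price, and we determine it. A block of $k$ i.i.d. Gaussian symbols is sent under an expected power constraint with a fixed excess-distortion probability $\varepsilon\in(0,1)$. An eavesdropper, who sees noisy versions of the forward and feedback signals, may learn at most $L$ nats in total. As $k\to\infty$, we find the minimum blocklength up to $o(\sqrt k)$, uniformly over all $L>0$. The second-order coefficient is the value of a convex optimization over the joint law of five scalar random variables. It equals its value without secrecy if and only if $L$ is at least an explicit finite threshold. When $L\to0$, the second-order term is an explicit positive multiple of $\sqrt{k\ln\min\{1/L,\sqrt k\}}$. The converse holds even with an unlimited secret key, and it is attained by deterministic codes with no key.

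**Index Terms.** Channel feedback, dispersion, joint source-channel coding, strong secrecy, wiretap channel.

## I. Introduction

### A. Problem formulation

We consider the model of Su, Yang, Qi, He, Dai and Tang [1], with a block of $k$ source symbols in place of a single symbol. Alice observes $S^k$, whose components are i.i.d. $\mathcal N(0,\sigma_s^2)$, and describes it to Bob over an AWGN channel with noise-free feedback. At time $i\in\{1,\dots,N\}$,

$$Y_i=X_i+\eta_i,\qquad Z_i=X_i+\eta_{e,i},\qquad \widetilde Z_i=Y_i+\widetilde\eta_{e,i}.\tag{1}$$

Bob receives $Y^N$, and the eavesdropper receives $\mathsf Z=(Z^N,\widetilde Z^N)$. The three noise sequences are i.i.d. centered Gaussian, independent of each other and of $S^k$. After scaling, their variances are $1$, $a$ and $b$, respectively. The parameters $a,b,P\in(0,\infty)$, $d\in(0,\sigma_s^2)$ and $\varepsilon\in(0,1)$ are fixed throughout.

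**Definition 1.** For $L\in(0,\infty]$, a $(k,N,L)$-code consists of encoders $X_i=\varphi_i(S^k,Y^{i-1})$ and a decoder $\widehat S^k=\psi(Y^N)$ such that

$$\mathbb E\|X^N\|^2\le NP,\qquad \mathbb P\big[\|S^k-\widehat S^k\|^2>kd\big]\le\varepsilon,\qquad I(S^k;\mathsf Z)\le L.\tag{2}$$

In a *keyed* code, $\varphi_i$ and $\psi$ may also depend on a variable $\Omega$ that is uniform on $[0,1)$, independent of the source and the noises, and unknown to the eavesdropper. Let $N^*(k,L)$ be the least $N$ for which a $(k,N,L)$-code without key exists.

Here $L=\infty$ means no secrecy constraint, $L=\delta N$ is the $\delta$-secrecy of [1], and $L\to0$ is strong secrecy.

### B. Literature review

On Wyner's wiretap channel [2], secrecy reduces the achievable rate. With noise-free feedback, Gündüz, Brown and Poor [3] showed that the Schalkwijk-Kailath scheme [4] is weakly secure at the full AWGN capacity. Su et al. [1] began the finite blocklength study of the joint source-channel coding (JSCC) version, for $k=1$. Their converse discards the secrecy constraint, and they asked for a tighter bound that uses it.

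Without secrecy, an expected power constraint lets the transmitter stay silent with probability $\varepsilon$ and use power $P/(1-\varepsilon)$ otherwise. For channel coding, this was analyzed to second order by Yang, Caire, Durisi and Polyanskiy [5], and bounded with feedback by Truong, Fong and Tan [6]. Kostina and Verdú [7] developed finite blocklength bounds for JSCC. Kostina, Polyanskiy and Verdú [8] found a negative second-order term for JSCC with feedback when the resource is expected length, or expected energy with unlimited bandwidth.

That gain comes from spending less on source blocks that are easy to describe. It is well known that the length of a compressed message leaks information after encryption [9], [10], and the tradeoff between padding and mutual information was studied in [11]. In (1) the blocklength is fixed, and the role of the length is played by the energy. The eavesdropper measures the energy with noise, as the warden does in covert communication [12]. Moreover, the energy that Alice needs depends on Bob's noise, which the eavesdropper partly observes. We know of no earlier converse for (1) that depends on the secrecy constraint.

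### C. Contribution of this paper

We answer the question of [1] in the regime $k\to\infty$, by a converse that involves the secrecy constraint and a scheme that matches it up to $o(\sqrt k)$ channel uses. There are three regimes, separated by an explicit constant $L^*$.

- For $L\ge L^*$, secrecy is free to second order.
- For fixed $0<L<L^*$, it costs a positive multiple of $\sqrt k$ channel uses, and we characterize the multiple.
- For $L\to0$, it costs more than any multiple of $\sqrt k$. The cost saturates at order $\sqrt{k\ln k}$ once $L\le k^{-1/2}$.

### D. Notation

The standard normal density and tail are $\phi$ and $Q$, and $h$ is the binary entropy in nats. Let

$$C(x)=\tfrac12\ln(1+x),\qquad R=\tfrac12\ln\frac{\sigma_s^2}{d},\qquad V_d=\tfrac12,\qquad p=\frac{P}{1-\varepsilon}.$$

We write $\mathbb E[U;\mathcal A]=\mathbb E[U\mathbf 1_{\mathcal A}]$, $x^-=\max\{-x,0\}$ and $\chi(x,y)=(x^2,xy,y^2)$. Coordinates of vectors in $\mathbb R^3$ are numbered $0,1,2$. The symbol $\Rightarrow$ denotes convergence in law, and TV stands for total variation.

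## II. Preliminaries

Define the normalized source energy and the $d$-tilted information by

$$G_k=\frac{\|S^k\|^2/\sigma_s^2-k}{\sqrt{2k}},\qquad \jmath=kR+\sqrt{kV_d}\,G_k .$$

For $s>0$, the information density relative to the output law $\mathcal N(0,1+s)$ is

$$\imath_s(x;y)=C(s)+\frac{(x^2-s)+2x\eta-s(\eta^2-1)}{2(1+s)},\qquad \eta=y-x.\tag{3}$$

**Lemma 1.** The source has the following properties.

1. For every $\widehat s\in\mathbb R^k$, $\mathbb E[e^{\jmath};\|S^k-\widehat s\|^2\le kd]\le1$.
2. For large $k$ and $|g|\le\ln k$, the set $\{G_k\le g\}$ is covered by at most $k^3\exp(kR+\sqrt{kV_d}\,g)$ balls of radius $\sqrt{kd}$.
3. $G_k\Rightarrow\mathcal N(0,1)$, and $\mathbb P[G_k>g]/Q(g)\to1$ uniformly for $0\le g\le\ln k$.

*Proof.* The product of $e^{\jmath}$ and the source density equals $(2\pi ed)^{-k/2}$, and the ball has volume at most $(2\pi ed)^{k/2}$. This gives 1).

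By Rogers' theorem [13], for $k\ge9$ and $1<r<k$, a ball of radius $r$ is covered by $O(k^{5/2}r^k)$ unit balls. Taking $r^2=(\sigma_s^2/d)(1+g\sqrt{2/k})$ and using $\ln(1+x)\le x$ gives 2).

Part 3) is the central limit theorem together with Cramér's theorem [14, Sec. XVI.7]. ∎

The next lemma is the converse of [7], in the feedback form used in [1].

**Lemma 2.** For any keyed code and any constants $s_1,\dots,s_N>0$,

$$\mathbb P\Big[\|S^k-\widehat S^k\|^2\le kd,\ \sum_i\imath_{s_i}(X_i;Y_i)\le\jmath-\ln k\Big]\le\frac1k .$$

*Proof.* Let $q$ be the density of $\prod_i\mathcal N(0,1+s_i)$. On the stated event, the density of $Y^N$ given $(S^k,\Omega)$ is at most $q(Y^N)e^{\jmath}/k$. Integrate first over the source, using Lemma 1.1, and then over $y^N$ and $\Omega$. ∎

Extracting a key from feedback goes back to Ahlswede and Cai [15]. In (1), one channel use suffices.

**Lemma 3.** Consider a keyed code of blocklength $n$ whose encoder depends on $S^k$ only through a finite-valued function of $S^k$. Suppose that it satisfies the power constraint, has excess-distortion probability less than $\varepsilon$, and leaks less than $L$. Then $N^*(k,L)\le n+1$.

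*Proof.* Send $X_1=0$, let $\Omega$ be the fractional part of $\lambda Y_1$, and then run the keyed code. Given $(Z_1,\widetilde Z_1)$, the variable $Y_1$ is Gaussian with variance $b/(1+b)$. By Poisson summation, the conditional density of $\Omega$ lies in $[1-\alpha,1+\alpha]$, where

$$\alpha=2\sum_{j\ge1}e^{-2\pi^2j^2\lambda^2b/(1+b)}\to0\quad\text{as }\lambda\to\infty .$$

Hence the expected energy and the excess-distortion probability grow by a factor of at most $1+\alpha$.

The pair $(Z_1,\widetilde Z_1)$ is independent of $S^k$. Given this pair, the law of $\Omega$ is a mixture with weight $1-\alpha$ on the uniform law. Mutual information is convex in the channel, so the leakage grows by at most $\alpha\ln M$, where $M$ is the number of values of the finite-valued function. Now take $\lambda$ large. ∎

**Lemma 4.** Let $U,U'$ take values in a set of size $r$. If the laws of $(U,J)$ and $(U',J')$ are within TV distance $\alpha\le1/2$, then $|I(U;J)-I(U';J')|\le2\alpha\ln r+2h(\alpha)$.

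*Proof.* Couple the pairs so that they differ with probability at most $\alpha$. Conditioning on whether they differ gives $|H(U|J)-H(U'|J')|\le\alpha\ln r+h(\alpha)$. The same bound holds for $|H(U)-H(U')|$. ∎

We also use two known facts.

- **(F1)** If $(U_k,J_k)\Rightarrow(U,J)$ in a Euclidean space, then $I(U;J)\le\liminf I(U_k;J_k)$ [16, Ch. 4].
- **(F2)** Suppose that i.i.d. random vectors have a finite nonsingular covariance matrix and that some partial sum has a density. Then their centered, normalized sums converge to the Gaussian limit in TV (Prokhorov's theorem; see [17]).

## III. Second-Order Characterization of $N^*(k,L)$

To state the results, let

$$\Sigma=\begin{pmatrix}p&0\\0&1\end{pmatrix},\quad D=\begin{pmatrix}a&-a\\-a&a+b\end{pmatrix},\quad K\begin{pmatrix}s&u\\u&v\end{pmatrix}=\begin{pmatrix}2s^2&2su&2u^2\\2su&sv+u^2&2uv\\2u^2&2uv&2v^2\end{pmatrix}.$$

Thus $K(M)$ is the covariance of $\chi(\xi)$ for $\xi\sim\mathcal N(0,M)$. Put

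$$K_W=K(\Sigma+D)-K(\Sigma),\qquad \kappa=2(1+p)\sqrt{V_d\,C(p)/R}.$$

For independent $\xi\sim\mathcal N(0,\Sigma)$ and $\nu\sim\mathcal N(0,D)$, the vector $\chi(\xi+\nu)-\chi(\xi)$ has constant conditional mean given $\xi$. It is therefore uncorrelated with $\chi(\xi)$, and its covariance is $K_W$.

**Definition 2.** A *policy* is a joint law of $(G,B,T_1,T_2,A)$ such that

- $G\sim\mathcal N(0,1)$, $B\in\{0,1\}$ and $\mathbb P[B=1]=1-\varepsilon$;
- $(T_1,T_2)\sim\mathcal N(0,\operatorname{diag}(p,2))$ is independent of $(G,B)$;
- $A\ge G$ almost surely on $\{B=1\}$.

With $\mathbf W\sim\mathcal N(0,K_W)$ independent of these variables, let

$$\mathbf J=(\kappa A-2T_1+pT_2,\ T_1,\ T_2)+\mathbf W .$$

The *cost* of the policy is $\mathbb E[A\mid B=1]$, and its *leakage* is $I(G;B,B\mathbf J)$. For $L\in(0,\infty]$, define

$$\Gamma(L)=\inf\big\{\mathbb E[A\mid B=1]:\ I(G;B,B\mathbf J)\le L\big\}.\tag{4}$$

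After centering and scaling, $G$ is the information that the source block requires, and $A$ is the information delivered to Bob. The bit $B$ indicates whether Alice transmits, and $T_1,T_2$ are statistics of Bob's noise. The energy needed to deliver $A$ is $\kappa A-2T_1+pT_2$, and $\mathbf J$ is the eavesdropper's empirical covariance matrix.

### A. Main Results

**Theorem 1** (Minimum blocklength). *As $k\to\infty$, uniformly in $L\in(0,\infty]$,*

$$N^*(k,L)\,C\Big(\frac{P}{1-\varepsilon}\Big)=kR+\sqrt{kV_d}\;\Gamma\big(\max\{L,k^{-1/2}\}\big)+o(\sqrt k).\tag{5}$$

*The same expansion holds for keyed codes.*

*Proof.* For the converse, we show that a nearly optimal code must decide early whether to transmit. When it transmits, its energy must cover the tilted information of the source. The eavesdropper's empirical covariance then converges to the vector $\mathbf J$ of some policy. For achievability, Alice uses a secret Gaussian codebook and corrects her energy in a short final phase. She hides this correction by randomly transferring energy between the two phases. Details are in Section IV-A. ∎

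**Theorem 2** (Properties of $\Gamma$). *Let $g_\varepsilon=Q^{-1}(\varepsilon)$, $v=1+a+b$, $\mu=pv+a(1+b)$, and*

$$\tau^2=\frac{2(\mu-p)}{v^2}\Big(\mu+p+\frac{2p(1+b)^2}{\mu}\Big),$$

$$L^*=h(\varepsilon)+(1-\varepsilon)\,I\big(G;\,\kappa G+\tau G'\ \big|\ G\le g_\varepsilon\big),\tag{6}$$

*where $G,G'$ are independent standard normal variables and the conditioning is on the event $\{G\le g_\varepsilon\}$. Then the following hold.*

1. *$\Gamma$ is finite, nonincreasing, convex and continuous on $(0,\infty)$.*
2. *$\Gamma(L)\ge\Gamma_\infty:=-\phi(g_\varepsilon)/(1-\varepsilon)$, with equality if and only if $L\ge L^*$.*
3. *$\Gamma(L)=\sqrt{2\ln(1/L)}+o(1)$ as $L\to0$.*

*Proof.* Parts 1) and 2) follow directly from (4) and are proved in Section IV-B. Part 3) is obtained together with Theorem 1 in Section IV-A. ∎

**Remark 1.** At the two extremes, the theorems give

$$N^*(k,L)\,C(p)=kR+o(\sqrt k)+\begin{cases}-\sqrt{kV_d}\,\dfrac{\phi(Q^{-1}(\varepsilon))}{1-\varepsilon},&L\ge L^*,\\[2mm] +\sqrt{V_d\,k\ln k},&0<L\le k^{-1/2}.\end{cases}\tag{7}$$

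Strong secrecy thus changes both the sign and the order of the second-order term. The second line does not depend on $a$ or $b$, so it applies however noisy the eavesdropper is. The first line is the fixed-blocklength counterpart of the expansions in [8]. It shows that $\delta$-secrecy with fixed $\delta>0$ has no second-order price.

**Remark 2.** The proofs use the source only through Lemma 1 and $\mathbb EG_k^2=1$. These facts also hold for lossless reproduction of a finite-alphabet i.i.d. source with positive varentropy, with $\jmath=-\ln P_{S^k}(S^k)$ and single points in place of balls. Both theorems therefore hold in that case, with $R$ the entropy and $V_d$ the varentropy.

### B. Numerical Example

Let $P=0.9$, $\varepsilon=0.1$, $a=b=1$ and $d=\sigma_s^2/4$. Then $p=1$, $R/C(p)=2$, $\kappa=2$, $\tau^2=304/45$ and $\Gamma_\infty\approx-0.195$.

The variance of $G$ given $G\le g_\varepsilon$ is about $0.712$. The Gaussian upper bound on the mutual information in (6) then gives $0.32<L^*<0.49$. So half a nat of total leakage makes secrecy free to second order. For $k=10^4$, dropping the remainder in (7) gives $19{,}960$ channel uses in the first case and $20{,}619$ in the second. These two figures are approximations, not bounds.

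## IV. Proofs

### A. Proof of Theorem 1

Write $\Delta^*(k,L)=(N^*(k,L)C(p)-kR)/\sqrt{kV_d}$. Let $k\to\infty$ along any infinite set of integers, and let $L_k\in(0,\infty]$ converge to $L\in[0,\infty]$. When $L=0$, put

$$\ell_k=\max\{L_k,k^{-1/2}\},\qquad \gamma_k=\sqrt{2\ln(1/\ell_k)} .$$

We prove the four steps

$$\Gamma(L)-o(1)\overset{(a)}{\le}\Delta^*(k,L_k)\overset{(c)}{\le}\Gamma(L)+o(1)\qquad\text{if }L>0,\tag{8}$$

$$\gamma_k-o(1)\overset{(b)}{\le}\Delta^*(k,L_k)\overset{(d)}{\le}\gamma_k+o(1)\qquad\text{if }L=0.\tag{9}$$

Steps (a) and (b) are proved for keyed codes. Of Theorem 2, the steps use only parts 1) and 2).

These steps imply part 3) of Theorem 2. Indeed, let $l_j\to0$ be positive. By (8), we can choose increasing $k_j\ge l_j^{-2}$ with $|\Delta^*(k_j,l_j)-\Gamma(l_j)|\le1/j$. Then (9) gives $\Gamma(l_j)=\sqrt{2\ln(1/l_j)}+o(1)$.

They also imply (5). If uniformity failed, it would fail along a sequence $(k,L_k)$ with $L_k$ convergent in $[0,\infty]$. This contradicts (8), (9) and Theorem 2.

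#### 1) Structure of nearly optimal codes

Appending zero inputs to a code preserves (2). Hence, to prove a lower bound on $\Delta^*$, it suffices to rule out keyed codes with

$$NC(p)=kR+\sqrt{kV_d}\,\Delta_k,$$

where $\Delta_k$ is prescribed up to $o(1)$. Assume that $m_k:=1+|\Delta_k|=O(\sqrt{\ln k})$. Then $\kappa_k:=2(1+p)\sqrt{kV_d/N}\to\kappa$.

Let $\mathcal F_i=\sigma(S^k,\Omega,\eta^i)$, so that $X_i$ is $\mathcal F_{i-1}$-measurable. Put $\xi_i=(X_i,\eta_i)$ and $\nu_i=(\eta_{e,i},\widetilde\eta_{e,i}-\eta_{e,i})$. The $\nu_i$ are i.i.d. $\mathcal N(0,D)$ and independent of $\mathcal F_N$, and the eavesdropper observes $(Z_i,\widetilde Z_i-Z_i)=\xi_i+\nu_i$. Define

$$\mathbf T_k=(T_{0,k},T_{1,k},T_{2,k})=\frac1{\sqrt N}\sum_{i=1}^N\big(\chi(\xi_i)-(p,0,1)\big),$$

$$\mathbf W_k=\frac1{\sqrt N}\sum_{i=1}^N\big(\chi(\xi_i+\nu_i)-\chi(\xi_i)-\mathbb E\chi(\nu_i)\big).\tag{10}$$

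By orthogonality of the summands, $\mathbb ET_{1,k}^2\le P$ and $\mathbb ET_{2,k}^2=2$. Also,

$$\mathbb E[\mathbf W_k|\mathcal F_N]=0,\qquad \mathbb E\big[\|\mathbf W_k\|^2\big|\mathcal F_N\big]=O\Big(1+\frac{\|X^N\|^2+\|\eta^N\|^2}{N}\Big).\tag{11}$$

Let $\imath=\sum_i\imath_p(X_i;Y_i)$. By (3),

$$A_k:=\frac{\imath-kR}{\sqrt{kV_d}}=\Delta_k+\frac{T_{0,k}+2T_{1,k}-pT_{2,k}}{\kappa_k}.\tag{12}$$

The eavesdropper can compute $\mathbf T_k+\mathbf W_k$, and hence also

$$\mathbf J_k:=\mathbf T_k+\mathbf W_k+(\kappa_k\Delta_k,0,0)=(\kappa_kA_k-2T_{1,k}+pT_{2,k},\,T_{1,k},\,T_{2,k})+\mathbf W_k.\tag{13}$$

Define the events

$$\mathcal A=\big\{\|S^k-\widehat S^k\|^2\le kd,\ \imath>\jmath-\ln k\big\},\qquad \widehat{\mathcal A}=\Big\{\Big|\tfrac1N\|Z^N\|^2-a-p\Big|\le\tfrac p2\Big\}.$$

Note that $\mathcal A\in\mathcal F_N$. By Lemma 2 and the definition of $\mathcal A$,

$$\mathbb P[\mathcal A]\ge1-\varepsilon-\frac1k,\qquad A_k\ge G_k-\frac{\ln k}{\sqrt{kV_d}}\ \text{ on }\mathcal A.\tag{14}$$

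Finally, let $t=\lceil N^{3/4}\rceil$ and $i^*=\min\{i:\sum_{j\le i}X_j^2>tp/2\}$, with $\min\emptyset=\infty$. Then $\{i^*=i\}\in\mathcal F_{i-1}$.

**Lemma 5.** Any such sequence of codes satisfies the following.

1. $\mathbb P[\mathcal A]=1-\varepsilon+O(m_k/\sqrt k)$, $\ \mathbb E[|T_{0,k}|;\mathcal A]=O(m_k)$, and $\mathbb E[\|X^N\|^2;\mathcal A^c]=O(m_k\sqrt k)$.
2. $\mathbb P[\mathcal A\,\triangle\,\{i^*\le t\}]=o(1)$.
3. $\mathbb E[A_k-\Delta_k;\mathcal A]\le o(1)$.
4. $\mathbb P[\mathcal A\,\triangle\,\widehat{\mathcal A}]+\mathbb P[\mathcal A,\ \|X^N\|^2>2Np]=O(m_k/\sqrt k)$.

*Proof.* See Appendix A. ∎

**Lemma 6.** Suppose that $\Delta_k\to\Delta\in\mathbb R$, and let $B_k=\mathbf 1_{\mathcal A}$. There is a policy such that, along a subsequence,

$$\big(G_k,B_k,B_k(A_k,T_{1,k},T_{2,k},\mathbf W_k)\big)\Rightarrow\big(G,B,B(A,T_1,T_2,\mathbf W)\big).$$

*Proof.* See Appendix B. ∎

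#### 2) Proof of step (a)

If (a) fails, then along a subsequence there are codes with leakage at most $L_k$ and $\Delta_k\to\Delta<\Gamma(L)$. Take the policy of Lemma 6. By (13) and Lemma 5.4,

$$(G_k,\mathbf 1_{\widehat{\mathcal A}},\mathbf 1_{\widehat{\mathcal A}}\mathbf J_k)\Rightarrow(G,B,B\mathbf J).$$

The last two entries on the left are functions of $\mathsf Z$. Data processing and (F1) show that the policy has leakage at most $L$.

By (14), the negative parts of $B_k(A_k-\Delta_k)$ have bounded second moments, so they are uniformly integrable. Fatou's lemma and Lemma 5.3 give $\mathbb E[B(A-\Delta)]\le0$. The policy therefore costs at most $\Delta<\Gamma(L)$, a contradiction.

#### 3) Proof of step (b)

If (b) fails, then for some $\zeta>0$ there are, along a subsequence, codes with leakage at most $L_k$ and $\Delta_k=\gamma_k-\zeta+o(1)$. Here $\gamma_k\to\infty$, $\gamma_k\le\sqrt{\ln k}$ and $m_k=O(\gamma_k)$.

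Let $\mathcal B=\{G_k>\gamma_k-\zeta/2\}$ and $\rho_k=\mathbb P[\mathcal B]$. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\mathcal B$, which does not change the law of the noises. By Lemma 1.3, for large $k$,

$$\rho_k\ge\ell_k\,e^{\zeta\gamma_k/3}.$$

We have $L_k\ge I(\mathbf 1_{\mathcal B};\mathsf Z)\ge\rho_k D_{\rm KL}(\mathbb P'_{\mathsf Z}\|\mathbb P_{\mathsf Z})$, so Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P'_{\mathsf Z},\mathbb P_{\mathsf Z})\le e^{-\zeta\gamma_k/6}.\tag{15}$$

Let $\mathcal A^\circ=\mathcal A\cap\{\|X^N\|^2\le2Np\}$. Since $\ell_k\ge k^{-1/2}$, Lemma 5.4 gives

$$\mathbb P'[\mathcal A^\circ\triangle\widehat{\mathcal A}]=O\big(\gamma_ke^{-\zeta\gamma_k/3}\big).\tag{16}$$

Together with (15) and Lemma 5, this shows that $\mathbb P'[\mathcal A^\circ]\to1-\varepsilon$.

We now construct a bounded function of $\mathsf Z$ that contradicts (15). By (13), the eavesdropper can compute

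$$(1,2,-p)\cdot\mathbf J_k/\kappa_k=A_k+\widehat W_k,\qquad \widehat W_k:=(1,2,-p)\cdot\mathbf W_k/\kappa_k .$$

Let $M=\gamma_k^3$, let $[x]_M$ denote $x$ clipped to $[-M,M]$, and set

$$F=\mathbf 1_{\widehat{\mathcal A}}\,\big[A_k-\Delta_k+\widehat W_k\big]_M .$$

By (15), $|\mathbb E'F-\mathbb EF|\le2Me^{-\zeta\gamma_k/6}\to0$. We bound the two expectations using

$$x-\frac{x^2}{4M}\le[x]_M\le x+\frac{(x^-)^2}{4M}.$$

*Under $\mathbb P$.* By Lemma 5.4, replacing $\widehat{\mathcal A}$ by $\mathcal A$ changes $\mathbb EF$ by $o(1)$. By (11), $\mathbb E[\widehat W_k;\mathcal A]=0$ and $\mathbb E\widehat W_k^2=O(1)$. By (14), on $\mathcal A$ the negative part of $A_k-\Delta_k+\widehat W_k$ is at most $|G_k|+m_k+|\widehat W_k|$ for large $k$. Hence, by Lemma 5.3,

$$\mathbb EF\le\mathbb E[A_k-\Delta_k;\mathcal A]+O(\gamma_k^2/M)+o(1)\le o(1).$$

*Under $\mathbb P'$.* By (16), replacing $\widehat{\mathcal A}$ by $\mathcal A^\circ$ changes $\mathbb E'F$ by $o(1)$. On $\mathcal A^\circ\cap\mathcal B$, (14) gives $A_k-\Delta_k\ge\zeta/3$ for large $k$. By (11), $\mathbb E'[\widehat W_k;\mathcal A^\circ]=0$ and $\mathbb E'[\widehat W_k^2;\mathcal A^\circ]=O(1)$. Since clipping is monotone,

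$$\mathbb E'F\ge\mathbb E'\big[[\zeta/3+\widehat W_k]_M;\mathcal A^\circ\big]-o(1)\ge(1-\varepsilon)\zeta/3-o(1).$$

This contradicts $\mathbb E'F-\mathbb EF\to0$.

#### 4) Coding procedure

We describe a keyed code, all of whose randomness is generated from $\Omega$. It is specified by the following data.

- Constants $\zeta>0$ and $\Lambda_0>0$.
- Levels $g_1<\dots<g_r$, with $r$ fixed and $|g_j|\le\ln k$. Let $\overline G_k=\min\{g_j:g_j\ge G_k\}$, which is $\infty$ if $G_k>g_r$.
- A rule for drawing a bit $B$ given $\overline G_k$.
- A number $\overline A=O(\sqrt{\ln k})$, and a kernel that draws $A\ge g_j$ given a level $g_j$ and two real numbers. We require $|A-\overline A|$ to be bounded uniformly in $k$.

The blocklength and the lengths of the two phases are

$$n=\left\lceil\frac{kR+\sqrt{kV_d}\,(\overline A+2\zeta)}{C(p)}\right\rceil,\qquad n_2=\lceil n^{3/4}\rceil,\qquad n_1=n-n_2 .$$

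*Initialization.* For each level, take the covering of Lemma 1.2. A message is a level together with a ball of its covering. Each message $w'$ has an independent secret codeword $c(w')\sim\mathcal N(0,I_n)$.

Alice selects a message $w$ of level $\overline G_k$ whose ball contains $S^k$. If $\overline G_k=\infty$, she selects a fixed message. She then draws $B$. If $B=0$ she sends only zeros, and otherwise she runs the following two phases.

*First phase.* Let $\Lambda$ be uniform on $[-\Lambda_0,\Lambda_0]$ and known to Bob, and put $p_1=p+\Lambda/\sqrt n$. Alice sends $X_i=\sqrt{p_1}\,c_i(w)$ for $i\le n_1$. From the feedback she computes

$$\mathbf T'=(T_0',T_1',T_2')=\frac1{\sqrt n}\sum_{i\le n_1}\big(\chi(\xi_i)-(p,0,1)\big).$$

*Second phase.* Alice draws $A$ from the kernel, given the level of $w$ and $(T_1',T_2')$. She sets

$$U=\kappa(A-\overline A-\zeta)-2T_1'+pT_2'-T_0'.\tag{17}$$

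Let $\mathcal P$ be the set of multiples of $1/n$ in $[p/2,2p]$, and let $p_2\in\mathcal P$ be nearest to $p+\sqrt n\,U/n_2$. She sends $X_i=\sqrt{p_2}\,c_i(w)$ for $i>n_1$.

A single feedback-based change of strategy within the block also appears in [18], without secrecy. Here the mask $\Lambda$ enters $T_0'$ and is cancelled by $U$, so it leaves the total energy essentially unchanged.

*Decoding.* Bob accepts a message $w'$ of level $g_j$ if, for some $s\in\mathcal P$,

$$\sum_{i\le n_1}\imath_{p_1}(\sqrt{p_1}c_i(w');Y_i)+\sum_{i>n_1}\imath_s(\sqrt s\,c_i(w');Y_i)>kR+\sqrt{kV_d}\,g_j+6\ln k.\tag{18}$$

If exactly one message is accepted, he outputs the center of its ball. Otherwise he outputs $0$.

**Lemma 7.** Given $B=1$ and any source value, Bob recovers $w$ with probability $1-O(k^{-2})$. If $\mathbb P[B=1]=1-\varepsilon+o(k^{-1/2})$ and $\mathbb E[A|B=1]-\overline A\to0$, then the power constraint holds for large $k$.

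*Proof.* See Appendix C. ∎

#### 5) Proof of step (c)

**Lemma 8.** For $L\in(0,\infty]$ and $\zeta>0$, there are levels $g_1<\dots<g_r$ with $Q(g_r)<\varepsilon$, and a policy with leakage less than $L$ and cost at most $\Gamma(L)+\zeta$, such that the following hold for $\overline G=\min\{g_j:g_j\ge G\}$.

- $(B,T_1,T_2,A)$ depends on $G$ only through $\overline G$.
- On $\{B=1\}$, $A$ is bounded and $A\ge\overline G$.

*Proof.* See Appendix D. ∎

Use these levels, and let $\overline A$ be the cost of this policy. As the kernel, use its conditional law of $A$ given $(\overline G,T_1,T_2)$ and $B=1$, in a version for which the bounds on $A$ hold for all arguments.

Draw $B$ with conditional probabilities that converge to those of the policy, vanish at $\overline G_k=\infty$, and give $\mathbb P[B=1]=1-\varepsilon+1/k$. This is possible because $0<1-\varepsilon<1-Q(g_r)$. By Lemma 7, the excess-distortion probability is less than $\varepsilon$ for large $k$. We bound the leakage in three stages.

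*Reduction to finitely many statistics.* Let $\mathbf W'$ be defined as in (10), with the sum over $i\le n_1$ and normalization $1/\sqrt n$. Then $\mathbf J'=\mathbf T'+\mathbf W'$ is equivalent to the Gram matrix of the $n_1\times2$ matrix of the eavesdropper's first-phase observations. We claim that

$$I(S^k;\mathsf Z)\le I(\overline G_k;B,B\mathbf J',BU).\tag{19}$$

Since the codebook is secret, the law of $(B,\mathsf Z,BU)$ given $S^k$ depends only on $\overline G_k$. Given $B=1$ and $U$, the second-phase observations are independent of $\overline G_k$ and of the first phase.

Moreover, given $\overline G_k$ and $B=1$, the joint law of $U$ and the first-phase matrix is invariant under multiplying that matrix on the left by an orthogonal matrix. This is because $U$ depends on $\xi^{n_1}$ only through its Gram matrix. Given $(\mathbf J',U)$, the first-phase matrix is therefore uniform on its orbit, whatever the value of $\overline G_k$. This proves (19).

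*The limit $k\to\infty$.* Condition on $B=1$. For $\Lambda=0$, the Gram matrix of the vectors $(\xi_i,\nu_i)\in\mathbb R^4$, $i\le n_1$, is a nonsingular Wishart matrix. By (F2), after centering and division by $\sqrt n$, it converges in TV to a Gaussian vector.

For any other value of $\Lambda$, the first coordinate is scaled by $\sqrt{p_1/p}$. On the normalized Gram matrix this acts as an affine map, which converges to a shift of the first diagonal entry by $\Lambda$. Since the limit has a density, TV convergence is preserved. Averaging over $\Lambda$, we obtain

$$(\mathbf T',\mathbf W')\to(T_0,T_1,T_2,\mathbf W)\quad\text{in TV}.$$

The four limits are independent, $T_0$ is the sum of $\Lambda$ and an independent $\mathcal N(0,2p^2)$ variable, and $T_1,T_2,\mathbf W$ are as in Definition 2.

The kernel and (17) do not depend on $k$, so TV convergence holds jointly with $(\overline G_k,B,A,U)$. In particular $\mathbb E[A|B=1]\to\overline A$, and Lemma 7 gives the power constraint. In the limit,

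$$\mathbf J'+(U,0,0)=\mathbf J-(\kappa(\overline A+\zeta),0,0).$$

By Lemma 4, the right side of (19) therefore converges to

$$I\big(\overline G;B,B\mathbf J,B(\Theta-T_0)\big),\qquad \Theta:=\kappa(A-\overline A-\zeta)-2T_1+pT_2.\tag{20}$$

*The limit $\Lambda_0\to\infty$.* The variable $T_0$ is independent of $(\overline G,B,\mathbf J,\Theta)$, and shifting it by $x$ changes its law by at most $|x|/(2\Lambda_0)$ in TV. Replacing $\Theta-T_0$ by $-T_0$ in (20) thus changes the joint law by at most $\mathbb E[B|\Theta|]/(2\Lambda_0)$. By Lemma 4, (20) tends to $I(\overline G;B,B\mathbf J)<L$.

Fix $\Lambda_0$ so that (20) is less than $L$. The code then leaks less than $L_k$ for large $k$. Lemma 3 gives $\limsup\Delta^*(k,L_k)\le\Gamma(L)+3\zeta$, and $\zeta$ is arbitrary.

#### 6) Proof of step (d)

Use the single level $g=\gamma_k+\zeta$, with $A=\overline A=g$ and $\Lambda_0=1$. Given $B$, the observation $\mathsf Z$ is now independent of the source, so the leakage is at most $I(S^k;B)$. By Lemma 1.3, for large $k$,

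$$\rho:=\mathbb P[G_k>g]\le\ell_ke^{-\zeta\gamma_k}=o(\ell_k).$$

If $L_k>k^{-1/2}$, set $B=0$ when $G_k>g$. Otherwise draw $B$ from the Bernoulli law with parameter $\beta=(1-\varepsilon+1/k)/(1-\rho)$. Comparing the conditional laws of $B$ with this Bernoulli law gives

$$I(S^k;B)\le\rho\ln\frac1{1-\beta}=o(L_k).\tag{21}$$

If $L_k\le k^{-1/2}$, draw $B$ independently of the source with $\mathbb P[B=1]=1-\varepsilon+\rho+1/k$. The keyed code then leaks nothing, and $\rho=o(k^{-1/2})$.

In both cases, Lemma 7 gives the power constraint and an excess-distortion probability of at most $\varepsilon-1/k+O(k^{-2})$. Lemma 3 yields $\Delta^*(k,L_k)\le\gamma_k+3\zeta+o(1)$. This completes the proof of Theorem 1. ∎

### B. Proof of Theorem 2

Only parts 1) and 2) remain. Let $B^*=\mathbf 1\{G\le g_\varepsilon\}$. Every policy has $\mathbb EB=\mathbb EB^*$, and $\mathbb E[GB^*]=-\phi(g_\varepsilon)$. Hence

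$$(1-\varepsilon)\big(\mathbb E[A|B=1]-\Gamma_\infty\big)=\mathbb E[(A-G)B]+\mathbb E\big[|G-g_\varepsilon|\,|B-B^*|\big]\ge0.\tag{22}$$

*Part 1).* Take $A=g$ constant. Set $B=0$ when $G>g$, and otherwise let $B$ be Bernoulli with parameter $(1-\varepsilon)/(1-Q(g))$. As in (21), the leakage is $O(Q(g))$ as $g\to\infty$. Together with (22), this shows that $\Gamma$ is finite.

A mixture of policies is a policy. Under mixing the cost is linear, and the leakage is convex because the law of $G$ is fixed. Thus $\Gamma$ is convex, and hence continuous on $(0,\infty)$. It is nonincreasing by definition.

*Part 2).* The policy $(B,A)=(B^*,G)$ has cost $\Gamma_\infty$. For this policy $\mathbf J=(\kappa G,0,0)+\widetilde{\mathbf W}$, where $\widetilde{\mathbf W}$ is Gaussian, independent of $G$, and has covariance

$$K(\Sigma+D)+\begin{pmatrix}4p&-2p&2p\\-2p&0&0\\2p&0&0\end{pmatrix}.$$

Subtracting from $J_0$ the regression of $\widetilde W_0$ on $(\widetilde W_1,\widetilde W_2)$ gives a sufficient statistic for $G$. So the leakage equals $L^*$, provided that $\operatorname{Var}(\widetilde W_0|\widetilde W_1,\widetilde W_2)=\tau^2$.

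To check this, let $\mathbf u=(1,2a/v,a^2/v^2)^{\mathsf T}$. Since $\mu=\det(\Sigma+D)$, direct multiplication gives $K(\Sigma+D)\mathbf u=(2\mu^2/v^2,0,0)^{\mathsf T}$. Therefore $\mathbf u^{\mathsf T}\widetilde{\mathbf W}$ has variance $(2\mu^2+4p(1+b)^2)/v^2$, and its covariance with $(\widetilde W_1,\widetilde W_2)$ is $(-2p,2p)$. The covariance matrix of $(\widetilde W_1,\widetilde W_2)$ is

$$\begin{pmatrix}\mu+2a^2&-2av\\-2av&2v^2\end{pmatrix},$$

with determinant $2v^2\mu$. Hence

$$\operatorname{Var}(\widetilde W_0|\widetilde W_1,\widetilde W_2)=\frac{2\mu^2+4p(1+b)^2}{v^2}-\frac{2p^2\big(\mu+2(1+b)^2\big)}{v^2\mu}=\tau^2 .$$

Since $\mu>p$, we have $\tau>0$ and $L^*<\infty$. Thus $\Gamma(L)=\Gamma_\infty$ for $L\ge L^*$.

Conversely, suppose that $\Gamma(L)=\Gamma_\infty$. Take policies with leakage at most $L$ and costs tending to $\Gamma_\infty$. By (22), $\mathbb P[B\ne B^*]\to0$ and $\mathbb E[|A-G|B]\to0$. So $(G,B,B\mathbf J)$ converges in law to the corresponding vector of the policy $(B^*,G)$, and (F1) gives $L^*\le L$. ∎

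## V. Conclusion and Future Work

For a long Gaussian source block, an expected power constraint and a fixed excess-distortion probability, this paper determines the second-order tradeoff between blocklength and total leakage on the AWGN wiretap channel with noise-free feedback. Feedback supplies enough key to hide the direction of the transmitted signal, but no key can hide its energy. As a result, secrecy is free to second order exactly when the leakage budget is at least $L^*$.

We have not evaluated (4) in closed form for $0<L<L^*$. The order of the remainder in (5) and the case of noisy feedback are also not treated here.

## Appendix A: Proof of Lemma 5

*Part 1).* The power constraint $\mathbb E\|X^N\|^2\le(1-\varepsilon)Np$ can be rewritten as

$$\mathbb E[T_{0,k};\mathcal A]+\frac{\mathbb E[\|X^N\|^2;\mathcal A^c]}{\sqrt N}+p\sqrt N\Big(\mathbb P[\mathcal A]-1+\varepsilon+\frac1k\Big)\le\frac{p\sqrt N}{k}.\tag{A1}$$

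The second and third terms are nonnegative, the latter by (14). By (12) and (14), on $\mathcal A$,

$$T_{0,k}\ge\kappa_k\big(G_k-\Delta_k-o(1)\big)-2T_{1,k}+pT_{2,k}.$$

Hence $\mathbb E[T_{0,k}^-;\mathcal A]=O(m_k)$. All three claims now follow from (A1).

*Part 2).* By Markov's inequality and part 1),

$$\mathbb P[i^*\le t,\ \mathcal A^c]\le\frac{2\,\mathbb E[\|X^N\|^2;\mathcal A^c]}{tp}=O(m_kk^{-1/4}).$$

For the other half, let $\imath'=\sum_{i\le t}\imath_{p/2}(X_i;Y_i)+\sum_{i>t}\imath_p(X_i;Y_i)$ and $\beta=(1+p/2)/(1+p)<1$. Then

$$\imath'-\imath=\frac t2\ln\beta+\frac{1-\beta}{2+p}\sum_{i\le t}Y_i^2 .$$

Let $\Xi=\sum_{i\le t}(2X_i\eta_i+\eta_i^2-1)$, so that $\mathbb E\,\Xi^2=O(k)$. On $\{i^*>t\}$ we have $\sum_{i\le t}Y_i^2\le t(1+p/2)+\Xi$, and therefore

$$\imath'\le\imath-ct+|\Xi|,\qquad c=\tfrac12(\beta-1-\ln\beta)>0 .$$

By Lemma 2, $\imath'>\jmath-\ln k$ on $\mathcal A$, except on an event of probability at most $1/k$. Outside that event, $\mathcal A\cap\{i^*>t\}$ implies

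$$ct\le|\imath-\jmath|+\ln k+|\Xi|.$$

By (12) and part 1), $\mathbb E[|\imath-\jmath|;\mathcal A]=O(m_k\sqrt k)$. Markov's inequality gives $\mathbb P[\mathcal A,\ i^*>t]=O(m_kk^{-1/4})$.

*Part 3).* For $j=1,2$, let $T_{j,k}^{\rm in}$ be the part of the sum $T_{j,k}$ over the indices with $i<i^*$ and $i\le t$. This condition is $\mathcal F_{i-1}$-measurable, and these inputs have total energy at most $tp/2$. So

$$\mathbb E\big(T_{j,k}^{\rm in}\big)^2=O(t/N)=o(1).\tag{A2}$$

The variable $(T_{j,k}-T^{\rm in}_{j,k})\mathbf 1\{i^*\le t\}$ is a sum of martingale differences with $\mathcal F_{i-1}$-measurable weights $\mathbf 1\{i^*\le\min(i,t)\}$, so it has mean zero. Thus $\mathbb E[T_{j,k};i^*\le t]\to0$.

By part 2) and the Cauchy-Schwarz inequality, $\mathbb E[T_{j,k};\mathcal A]\to0$. By (A1), $\mathbb E[T_{0,k};\mathcal A]\le o(1)$. The claim follows from (12).

*Part 4).* By part 1) and Markov's inequality, each of the events

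$$\mathcal A\cap\big\{|\|X^N\|^2-Np|>Np/4\big\},\qquad \mathcal A^c\cap\big\{\|X^N\|^2>Np/4\big\}$$

has probability $O(m_k/\sqrt k)$. By Chebyshev's inequality, the event $|\|Z^N\|^2-\|X^N\|^2-Na|\ge Np/4$ has probability $O(1/k)$. The union of these three events contains both events in the claim. ∎

## Appendix B: Proof of Lemma 6

By (11), (12) and Lemma 5.1, the vectors are tight, so we may pass to a subsequence that converges in law. In the limit, $G\sim\mathcal N(0,1)$, $\mathbb P[B=1]=1-\varepsilon$, and $A\ge G$ on $\{B=1\}$ by (14). On $\{B=0\}$, set $A=0$ and draw $T_1,T_2,\mathbf W$ independently with the laws in Definition 2. It remains to identify their laws on $\{B=1\}$.

*The law of $(T_1,T_2)$.* We use a characteristic-function version of the generating-function computation in [19] and [1], started at time $i^*$. Fix $u_1,u_2\in\mathbb R$, and let

$$z=1-2\mathrm iu_2/\sqrt N,\qquad \omega=z^{-1/2}e^{-\mathrm iu_2/\sqrt N}.$$

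Then $\ln\omega=-u_2^2/N+O(N^{-3/2})$. For $\eta\sim\mathcal N(0,1)$ and $x\in\mathbb R$,

$$\mathbb E\exp\Big(\mathrm i\,\frac{u_1x\eta+u_2(\eta^2-1)}{\sqrt N}\Big)=\omega\exp\Big(-\frac{u_1^2x^2}{2Nz}\Big).$$

Let $X_i'=X_i\mathbf 1\{\sum_{j\le i}X_j^2\le2Np\}$ and

$$M_j=\prod_{i=j}^N\omega^{-1}\exp\Big(\mathrm i\,\frac{u_1X_i'\eta_i+u_2(\eta_i^2-1)}{\sqrt N}+\frac{u_1^2X_i'^2}{2Nz}\Big).$$

These variables are bounded uniformly in $j$ and $k$, and $\mathbb E[M_j|\mathcal F_{j-1}]=1$. Since $\{i^*=j\}\in\mathcal F_{j-1}$, every bounded continuous $f$ satisfies

$$\mathbb E[f(G_k)M_{i^*};i^*\le t]=\mathbb E[f(G_k);i^*\le t].\tag{B1}$$

By Lemma 5, on $\{i^*\le t\}$ we have $\|X^N\|^2/N\to p$ in probability, so the truncation is active there with vanishing probability. The energy spent before $i^*$ is $o(N)$. Together with (A2), this gives

$$\mathbf 1\{i^*\le t\}\Big(M_{i^*}-e^{\mathrm i(u_1T_{1,k}+u_2T_{2,k})+pu_1^2/2+u_2^2}\Big)\to0\quad\text{in probability}.$$

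Passing to the limit in (B1) and using Lemma 5.2,

$$\mathbb E\big[f(G)Be^{\mathrm i(u_1T_1+u_2T_2)}\big]=e^{-pu_1^2/2-u_2^2}\,\mathbb E[f(G)B].$$

Hence, given $B=1$, the pair $(T_1,T_2)$ has the required law and is independent of $G$.

*The law of $\mathbf W$.* Condition on $\mathcal F_N$. By rotation invariance of $\nu^N$ in the time index, the conditional law of $\mathbf W_k$ depends only on $\widehat\Sigma=\frac1N\sum_i\xi_i\xi_i^{\mathsf T}$. To compute it, we may therefore assume that $\xi_i=0$ for $i>2$.

Then $\mathbf W_k$ is a sum of two terms. The first is linear in $(\nu_1,\nu_2)$, hence Gaussian, with a covariance that is a fixed linear function of $\widehat\Sigma$. The second is $N^{-1/2}\sum_i(\chi(\nu_i)-\mathbb E\chi(\nu_i))$, which is asymptotically Gaussian and asymptotically independent of $(\nu_1,\nu_2)$. If $\widehat\Sigma\to\Sigma$, the sum of the two covariances tends to the covariance of $\chi(\xi+\nu)-\chi(\xi)$, which is $K_W$.

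On $\mathcal A$ we have $\widehat\Sigma\to\Sigma$ in probability. All the other variables are $\mathcal F_N$-measurable. So, given $B=1$, the limit $\mathbf W$ is $\mathcal N(0,K_W)$ and independent of $(G,A,T_1,T_2)$. ∎

## Appendix C: Proof of Lemma 7

Condition on $B=1$ and on the source.

*Wrong messages.* For $w'\ne w$, the codeword $c(w')$ is independent of $(Y^n,\Lambda)$. So for each $s$, the exponential of the left side of (18) has mean one. By Markov's inequality and the union bound, some wrong message is accepted with probability at most $r|\mathcal P|k^3k^{-6}=O(k^{-2})$.

*The true message.* Take $s=p_2$ in (18). By Bernstein's inequality, with probability $1-O(k^{-2})$ we have $\|\mathbf T'\|\le\ln n$, and the second sum is within $\sqrt{n_2}\ln n$ of $n_2C(p_2)$. On this event $U=O(\ln n)$, so $p_2=p+\sqrt nU/n_2+O(1/n)$. By (3) and Taylor's theorem, the two sums equal

$$n_1C(p)+\frac{\sqrt n\,(T_0'+2T_1'-pT_2')}{2(1+p)}+O(\ln n)\quad\text{and}\quad n_2C(p)+\frac{\sqrt n\,U}{2(1+p)}+O(n^{3/8}\ln n).$$

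We have $\kappa\sqrt n/(2(1+p))\sim\sqrt{kV_d}$, and $A-\overline A$ is bounded. By (17), the total is therefore

$$nC(p)+\sqrt{kV_d}\,(A-\overline A-\zeta)+o(\sqrt k)\ \ge\ kR+\sqrt{kV_d}\,(A+\zeta)-o(\sqrt k).$$

Since $A$ is at least the level of $w$, the true message is accepted for large $k$.

*Energy.* The definition of $p_2$ gives

$$|n_2p_2-n_2p-\sqrt nU|\le1+\sqrt n\,|U|\,\mathbf 1\{\sqrt n|U|>n_2p/2\}\le1+\frac{2nU^2}{n_2p}.$$

The right side has mean $O(n^{1/4})$. Also $\mathbb ET_1'=\mathbb ET_2'=0$. Averaging over the source,

$$\mathbb E\big[\|X^n\|^2\,\big|\,B=1\big]=np+\sqrt n\,\mathbb E[T_0'+U|B=1]+O(n^{1/4})=np-\kappa\zeta\sqrt n+o(\sqrt n).$$

Multiplying by $\mathbb P[B=1]$ gives $\mathbb E\|X^n\|^2=nP-(1-\varepsilon)\kappa\zeta\sqrt n+o(\sqrt n)$, which is less than $nP$ for large $k$. ∎

## Appendix D: Proof of Lemma 8

By parts 1) and 2) of Theorem 2, there is a policy with leakage $L'<L$ and cost at most $\Gamma(L)+\zeta/2$. Add $\zeta/4$ to $A$, which does not change the leakage. Let $M$ be a large multiple of $\zeta/4$, and take as levels the multiples of $\zeta/4$ in $[-M,M]$. Modify the policy in three ways.

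1. Set $B=0$ when $G>M$.
2. Clip $A$ to $[-M,M']$, where $M'\ge M$ is chosen so that $\mathbb P[B=1,A>M']\le Q(M)$.
3. Restore $\mathbb P[B=1]=1-\varepsilon$ by setting $(B,A)=(1,M)$ on a part of $\{B=0,G\le M\}$ selected by an independent coin. This is possible once $2Q(M)<\varepsilon$.

The result is a policy with $\overline G\le A\le M'$ on $\{B=1\}$. The pair $(B,BA)$ has changed with probability at most $4Q(M)$, and $\overline G$ takes $O(M)$ values. By data processing and Lemma 4,

$$I(\overline G;B,B\mathbf J)\le L'+o(1)\quad\text{as }M\to\infty.$$

The three modifications change the cost by $o(1)$, because $\mathbb E[|A|B]<\infty$ and $MQ(M)\to0$.

Finally, redraw $G$ from its conditional law given $\overline G$, independently of everything else. This preserves the cost and makes the leakage equal to $I(\overline G;B,B\mathbf J)$. For large $M$, the resulting policy has all the stated properties. ∎
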